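# The Communication Complexity of Distributed Trace Ratio Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed trace ratio optimization (TRO) computes $Q$ discriminative spatial filters for $M$ sensor channels spread over a network, by exchanging fused signals instead of raw ones. We determine how much communication can be saved. The signals are i.i.d. Gaussian with covariance eigenvalues in a fixed interval $[1/\kappa,\kappa]$, $\kappa\ge2$, and $M/Q$ exceeds a constant. No eigengap is assumed. For two nodes with $M/2$ channels each, $\Theta(MQ\log(M/Q)/\varepsilon^2)$ bits are necessary and sufficient to come within $\varepsilon\le 1/64$ of the optimal ratio. The lower bound holds for every interactive protocol, with any number of samples and unlimited computation. For $r$ rounds it becomes $\Omega\big(MQ\,r((M/Q)^{1/r}-1)/\varepsilon^2\big)$, so a single round saves at most a constant factor over forwarding all channels. The upper bound is attained by a quantized sum-and-forward algorithm. It runs on any connected network of $K$ nodes, with the same cost per link up to a factor $\log K$.**

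***Index Terms*—Trace Ratio Optimization, Communication Complexity, Distributed Estimation, Dimensionality Reduction, Wireless Sensor Networks**

## I. Introduction

Given the covariance matrices of two $M$-channel signals $\mathbf y$ and $\mathbf v$, trace ratio optimization (TRO) looks for the $Q$ orthonormal filters that best separate the signals in output power:

$$
\underset{X\in\mathbb R^{M\times Q}}{\text{maximize}}\ \ \varrho(X)\triangleq\frac{\operatorname{tr}(X^TR_{\mathbf{yy}}X)}{\operatorname{tr}(X^TR_{\mathbf{vv}}X)}\qquad\text{subject to } X^TX=I_Q. \tag{1}
$$

The problem comes from discriminant analysis, and efficient centralized solvers exist [2]. In a wireless sensor network, however, each node observes only some of the channels. The correlations between nodes must then be learned by communicating.

Musluoglu and Bertrand [1] proposed the distributed TRO (DTRO) algorithm for this setting. Each node compresses its signals with its own block of the current filter, and the compressed signals are summed along a tree. The same design underlies their later framework for general spatial filtering [3]. Its purpose is to save communication, which [1] measures by the compression ratio $M_k/Q$ at a node with $M_k$ channels.

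That ratio describes one iteration. It leaves open how many bits are needed in total, whether a different kind of protocol could do much better, and whether iterating is necessary. The last question is natural because one-shot schemes exist for related problems with additional signal structure [4].

We answer these questions for i.i.d. Gaussian signals with well-conditioned covariance matrices and $M/Q$ above a constant. For two nodes of equal size, the best saving over forwarding all channels is of order

$$
\frac{M/Q}{\log(M/Q)}.
$$

Linear compression followed by summation attains this saving, and no nonlinear protocol improves its order. Reaching it requires $\Omega(\log(M/Q))$ rounds. The main result is the lower bound, which applies to every sufficiently large cut of any network.

The closest earlier work concerns correlation estimation when the features are split between parties. Hadar, Liu, Polyanskiy and Shayevitz [5] showed that one scalar correlation costs $\Theta(1/\varepsilon^2)$ bits, with or without interaction. Sahasranand and Tyagi [6] studied correlation testing between a vector and a scalar. Rahmani, Yassaee and Aref [7] proved that a full $d_1\times d_2$ cross-covariance matrix costs $d_1d_2/\varepsilon^2$ bits, up to logarithmic factors, even with interaction. Tan and Han [8] treated sparse matrices. These results do not determine the cost of learning only a subspace, where interaction turns out to help polynomially even between nodes of equal size.

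For eigenvectors, Simchowitz, El Alaoui and Recht [9] proved that a logarithm of the dimension is unavoidable with matrix-vector queries. We borrow their idea of a recursion between acquired information and overlap with a hidden direction. The difficulty here is that an arbitrary message has no query direction.

Section II defines the model. Section III states the lower bound and Section IV gives the algorithm. Section V draws the consequences, and the proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and logarithms are natural. A hat denotes a fused signal. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Appendices A and C, and may depend on $\kappa$ in Appendix B.

## II. The Distributed Trace Ratio Problem

### A. Problem Definition

A connected network has $K\ge2$ nodes. Node $k$ observes $M_k$ coordinates $\mathbf y_k,\mathbf v_k$ of each sample of $\mathbf y\sim\mathcal N(0,R_{\mathbf{yy}})$ and $\mathbf v\sim\mathcal N(0,R_{\mathbf{vv}})$, where $\sum_kM_k=M$. All samples are independent. For a fixed $\kappa\ge2$, the nodes know only that

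$$
\kappa^{-1}I\preceq R_{\mathbf{yy}},R_{\mathbf{vv}}\preceq\kappa I. \tag{2}
$$

As in [1], node $k$ has to produce only its own block $X_k\in\mathbb R^{M_k\times Q}$ of the filter. The objective depends only on the column space. For $X$ of rank $Q$, we therefore let $\varrho(X)$ be its value at an orthonormal basis of that space. The optimal value is $\rho^*$.

### B. Communication Model

A *protocol* may use any finite number of samples, private and shared randomness, and unlimited computation. Messages are arbitrary measurable functions of the sender's information. Communication budgets are worst-case numbers of bits.

**Definition 1.** *A protocol is $\varepsilon$-accurate if, for every pair satisfying (2), its output has rank $Q$ and satisfies $\varrho(X)\ge\rho^*-\varepsilon$ with probability at least $2/3$.*

For the lower bound, we split the nodes into two groups and make communication within each group free. In one *round*, the groups simultaneously send each other a possibly empty codeword, from prefix codes determined by the earlier messages and the shared randomness. Alternating transmission is a special case.

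## III. A Lower Bound for Arbitrary Protocols

### A. A Family of Hard Instances

Select $m$ channels in each group. Let $R_{\mathbf{vv}}=I$, and let $R_{\mathbf{yy}}$ be the identity except on the selected channels, where it equals

$$
\begin{bmatrix}I_m&\beta U_1U_2^T\\ \beta U_2U_1^T&I_m\end{bmatrix},\qquad \beta=4\varepsilon. \tag{3}
$$

Here $U_1,U_2\in\mathbb R^{m\times Q}$ have orthonormal columns, so $\rho^*=1+\beta$. Each group on its own observes white noise, however many samples it collects.

### B. The Tradeoff Between Rounds and Bits

**Theorem 1.** *There are absolute constants $c,\Lambda_0>0$ with the following property. Let $0<\varepsilon\le1/64$, and let each group have at least $m\ge\Lambda_0Q$ channels. If an $\varepsilon$-accurate protocol exchanges at most $b$ bits between the groups in at most $r\ge1$ rounds, then*

$$
b\ \ge\ c\,\frac{mQ}{\varepsilon^2}\;r\Big(\big(m/Q\big)^{1/r}-1\Big)\ \ge\ c\,\frac{mQ}{\varepsilon^2}\log\frac mQ. \tag{4}
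$$

*Proof.* See Appendix A. □

The idea is that a group which knows nothing about $U_k$ spends only a fraction $Q/m$ of its bits on the relevant subspace. It can aim better only by using what earlier messages revealed. Knowledge therefore grows multiplicatively, and it has to grow by a factor of order $m/Q$.

To make this precise, we split the data into two Gaussian halves. The conditional mean of one half, given the other half and the messages, measures where the bits were spent. Lemmas 1 and 2 show that a correlated direction on which little was spent can be removed without greatly changing the probabilities of rare events. Lemma 3 deduces that neither group can aim at such a direction. A concave matrix potential then accounts for all $Q$ directions at once.

**Remark 1.** *For (3), the TRO solution is also the principal subspace and the dominant generalized eigenspace, and $U_1,U_2$ are the canonical directions. The proof only uses that group 1 outputs a projector $\Pi$ of rank at most $Q$ with $\operatorname{tr}(U_1^T\Pi U_1)\ge9Q/16$. The bound thus applies to these tasks as well, at that level of accuracy.*

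## IV. A Sum-and-Forward Algorithm

### A. Data Flow

Fix a rooted spanning tree. The nodes hold the blocks of a matrix $X\in\mathbb R^{M\times P}$ with $\|X\|\le2$. We use two quantized versions of the data flow of [1].

*1) Fusion:* For a sample $\mathbf z$ of $\mathbf y$ or $\mathbf v$, node $k$ adds $X_k^T\mathbf z_k$ to the messages from its children. It quantizes the sum with step $K^{-1/2}$ and subtractive dither, and passes the result to its parent. The root sends its result back down the tree. The quantization errors are uniform and independent of the inputs [10]. All nodes therefore obtain

$$
\widehat{\mathbf z}=X^T\mathbf z+\mathbf e, \tag{5}
$$

where $\mathbf e$ is independent of $(X,\mathbf z)$. Its entries are independent, centered, log-concave and sub-Gaussian, with variance $1/12$. Each transmitted integer has second moment $\mathcal O(K)$, so a variable-length code uses $\mathcal O(P\log K)$ expected bits per link.

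*2) Normalization with tolerance $\zeta\le1/100$:* The matrices $X_k^TX_k$ are summed along the tree, and each partial sum is rounded to a $(\zeta/K)$-net in spectral norm. The total $L$ is sent to all nodes, which replace $X_k$ by $X_kL^{-1/2}$. By the volume bound on nets, this uses $\mathcal O(P^2\log(K/\zeta))$ bits per link. The column space of $X$ is unchanged.

### B. Algorithm Description

The outer loop updates an estimate $\rho$ of $\rho^*$. The inner loop is Oja's rule [11] for $R_\rho\triangleq R_{\mathbf{yy}}-\rho R_{\mathbf{vv}}$, which needs only the fused signal and local data. We use extra columns, as Hardt and Price [12] do for the noisy power method. Each phase ends with a compressed TRO problem, in the spirit of [1]. The integer $p$ is large, $c_1,c_2>0$ are small, and all three depend only on $\kappa$.

---

**Algorithm 1:** Quantized Sum-and-Forward TRO

Set $P\leftarrow(p+1)Q$, $\rho\leftarrow1$, and $\varepsilon_j\triangleq(1-\kappa^{-2}/2)^j$.

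**for** $j=0,1,\dots$, up to the first $j$ with $\varepsilon_j\le c_2\varepsilon$:

1) Set $\eta\leftarrow c_1\varepsilon_j/M$ and $N\leftarrow\lceil M\log(M/Q)/\varepsilon_j^2\rceil$. From the shared randomness, draw a uniform $X\in\mathbb R^{M\times P}$ with orthonormal columns and a uniform $\tau\in\{0,\dots,N-1\}$.

2) Repeat $\tau$ times: by a shared fair coin, take $(\mathbf z,\eta_{\mathbf z})=(\mathbf y,\eta)$ or $(\mathbf v,-\rho\eta)$ with a new sample, fuse it, and set
$$X_k\leftarrow X_k+\eta_{\mathbf z}\,\mathbf z_k\widehat{\mathbf z}^T\quad\text{at all nodes}.$$
After every $M$ updates, normalize with tolerance $1/100$.

3) Normalize with tolerance $\varepsilon_j/100$. Fuse $\lceil P/\varepsilon_j^2\rceil$ new samples of each signal. Subtract $I_P/12$ from the two sample covariance matrices and clip their eigenvalues to $[1/\kappa,\kappa]$.

4) All nodes solve the TRO problem for these two $P\times P$ matrices by the same rule. They obtain a solution $G\in\mathbb R^{P\times Q}$ and set $\rho$ to its value.

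**output:** $X_kG$ at node $k$.

---

### C. Accuracy and Cost

**Theorem 2.** *For every $\kappa\ge2$, there are $p,c_1,c_2$ and $C_\kappa$ with the following property. Let $M\ge C_\kappa Q$ and $0<\varepsilon<1$. On any connected network, Algorithm 1 is $\varepsilon$-accurate, even if it is aborted when a link would carry more than*

$$
C_\kappa\,\frac{MQ}{\varepsilon^2}\,\log\frac MQ\,\log K \tag{6}
$$

*bits. It uses at most $C_\kappa M\log(M/Q)/\varepsilon^2$ samples.*

*Proof.* See Appendix B. □

Near-optimal analyses of Oja's rule are known, including gap-free ones [13], [14]. To match (4), we need exactly the factor $\log(M/Q)$, with quantization and an unknown $\rho^*$. We use a determinant potential of the kind employed in [15]. The extra columns contribute a positive second-order term that offsets the noise, even when the iterate is almost orthogonal to a desired direction.

## V. Communication Aspects

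### A. The Optimal Cost

**Corollary 1.** *Fix $\kappa\ge2$, and consider two nodes with $M/2$ channels each. Let $M/Q$ exceed a constant depending on $\kappa$, and let $0<\varepsilon\le1/64$. The least number of bits used by an $\varepsilon$-accurate protocol is*

$$
\Theta\Big(\frac{MQ}{\varepsilon^2}\log\frac MQ\Big)\ \text{with unrestricted rounds},\qquad \Theta\Big(\frac{M^2}{\varepsilon^2}\Big)\ \text{with one round}.
$$

*Proof.* Theorems 1 and 2 give everything except the one-round upper bound. For that bound, the nodes exchange $\mathcal O(M/\varepsilon^2)$ dithered samples of all channels. Both estimate the two covariance matrices to spectral accuracy $c\varepsilon$ from the same quantized data, and solve (1). Markov's inequality turns the expected bit count into a worst-case budget. □

In the same setting, a scheme that sends $\mathcal O(Q)$ bits per sample needs $\Omega(M\log(M/Q)/\varepsilon^2)$ samples. A fusion center needs only $\mathcal O(M/\varepsilon^2)$. The slower adaptation that [1] reports as the price of compression is thus unavoidable in the worst case, by a factor of order $\log(M/Q)$.

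Now consider a tree with a link that has a fixed positive fraction of the channels on each side. Applying Theorem 1 to that link shows that (6) is the optimal load of the busiest link, up to a factor $\mathcal O(\log K)$.

### B. Intermediate Numbers of Rounds

On the family (3), the whole tradeoff (4) is attained with one additional round.

**Proposition 1.** *Consider two nodes with $m$ channels each, with $m/Q$ above an absolute constant, and let $0<\varepsilon\le1/64$. For every $r\ge1$, some protocol with at most $r+1$ rounds and $\mathcal O\big(mQ\,r((m/Q)^{1/r}-1)/\varepsilon^2\big)$ bits reaches $\varrho(X)\ge\rho^*-\varepsilon$ with probability at least $2/3$ on every instance of the form (3).*

*Proof.* See Appendix C. □

## VI. Conclusion and Future Work

For well-conditioned Gaussian signals on two equal nodes and large $M/Q$, we have determined the communication complexity of TRO up to constants. The sum-and-forward architecture is order-optimal among all protocols, and its saving requires iteration.

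Three questions remain. We do not know whether the factor $\log K$ is necessary. Proposition 1 covers only the family (3), and general covariance matrices may be harder for intermediate $r$. Finally, Algorithm 1 uses a different update from DTRO, and we make no claim that DTRO itself attains (6).

## Appendix A: Proof of Theorem 1

### A. Two Gaussian Inequalities

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, with density $\phi$ and $L^q$ norms $\|\cdot\|_q$. Let $\mathbb E_t$ denote expectation over jointly Gaussian $\mathbf a,\mathbf a'\sim\gamma$ with $\mathbb E[\mathbf a\mathbf a'^T]=tI$. Nelson's hypercontractive inequality [16] states that, for $F,G\ge0$ and $0\le t\le1$,

$$
\mathbb E_t[F(\mathbf a)G(\mathbf a')]\le\|F\|_{1+t}\|G\|_{1+t}. \tag{7}
$$

The first lemma is a rare-event counterpart of the interactive data processing inequality in [5]. It is also related to the correlation inequality of Chakrabarti and Regev [17].

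**Lemma 1.** *Let $(F_\pi,G_\pi)$ be finitely many pairs of measurable functions $\mathbb R^n\to[0,1]$ with $\sum_\pi F_\pi(\mathbf a)G_\pi(\mathbf a')\le1$ everywhere. Set*

$$
\mathsf p(t)=\sum_\pi\mathbb E_t[F_\pi(\mathbf a)G_\pi(\mathbf a')],\qquad \mathsf N=\sum_\pi\|F_\pi\|_{3/2}\|G_\pi\|_{3/2}.
$$

*If $0<t\le1/8$ and $\delta=30t^2$, then $\mathsf p(t)^{2+\delta}\le \mathsf p(0)\,\mathsf N^\delta$.*

*Proof.* Consider one pair $(F,G)$, with neither function zero almost everywhere. Define

$$
\Phi(t)=\mathbb E_t[FG],\qquad \ell(t)=\log\frac{\|F\|_{3/2}\|G\|_{3/2}}{\Phi(t)}.
$$

By the Hermite expansion, $\Phi$ is analytic and bounded by one in the unit disk. By (7), $\ell\ge0$ on $[0,1/4]$. We first show that $\ell''\le25\ell$ on this interval.

Let $\nu\propto F\gamma$ and $\nu'\propto G\gamma$ be probability measures, with means $\mathbf m,\mathbf m'$ and covariance matrices $H,H'$. The Hermite expansion gives

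$$
\frac{\Phi(t)}{\Phi(0)}=1+t\,\mathbf m^T\mathbf m'+\frac{t^2}2\operatorname{tr}\big((H+\mathbf m\mathbf m^T-I)(H'+\mathbf m'\mathbf m'^T-I)\big)+\mathcal O(t^3).
$$

Hence

$$
(\log\Phi)''(0)\ge\operatorname{tr}\big((H-I)(H'-I)\big)-\|\mathbf m\|^2-\|\mathbf m'\|^2.
$$

Gaussian laws maximize entropy for a given covariance, so the Kullback–Leibler divergence satisfies

$$
2D(\nu\|\gamma)\ge\|\mathbf m\|^2+\operatorname{tr}H-n-\log\det H,
$$

and likewise for $\nu'$. Adding these three inequalities gives

$$
(\log\Phi)''(0)+2D(\nu\|\gamma)+2D(\nu'\|\gamma)\ge\operatorname{tr}(HH')-n-\log\det(HH')\ge0. \tag{8}
$$

Now fix $t\in[0,1/4]$. Write $\mathbf a=\sqrt t\,\mathbf z+\sqrt{1-t}\,\boldsymbol\xi$ and $\mathbf a'=\sqrt t\,\mathbf z+\sqrt{1-t}\,\boldsymbol\xi'$, with $\mathbf z\sim\gamma$ independent of $(\boldsymbol\xi,\boldsymbol\xi')$. For fixed $\mathbf z$, let $\Phi_{\mathbf z}$ be the analogue of $\Phi$ for the resulting functions of $\boldsymbol\xi,\boldsymbol\xi'$. Then

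$$
\Phi(t+h)=\mathbb E_{\mathbf z}\,\Phi_{\mathbf z}\big(h/(1-t)\big),
$$

and bounded analyticity permits differentiation under the expectation.

Let $\mathbb E^*$ denote expectation under the law with independent $\mathbf z,\boldsymbol\xi,\boldsymbol\xi'$, reweighted by $FG/\Phi(t)$. Jensen's inequality for the square, followed by (8), yields

$$
(1-t)^2(\log\Phi)''(t)\ge\mathbb E^*(\log\Phi_{\mathbf z})''(0)\ge-2\,\mathbb E^*\log\frac{FG}{\Phi_{\mathbf z}(0)}\ge-2\,\mathbb E^*\log\frac{FG}{\Phi(t)}.
$$

The last step holds because $\mathbb E^*\log(\Phi_{\mathbf z}(0)/\Phi(t))$ is a divergence. By Jensen's inequality and (7),

$$
\mathbb E^*\log\frac{FG}{\Phi(t)}\le5\log\frac{\mathbb E_t[(FG)^{6/5}]}{\Phi(t)^{6/5}}\le6\,\ell(t).
$$

Thus $\ell''\le12(4/3)^2\ell\le25\ell$, as claimed.

For $t\le1/8$, the function $g(h)=\ell(t+h)+\ell(t-h)$ satisfies $g''\le25g$ on $[0,t]$ and $g'(0)=0$. Variation of constants gives $g(t)\le2\cosh(5t)\ell(t)\le(2+\delta)\ell(t)$. Equivalently,

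$$
\Phi(t)^{2+\delta}\le\Phi(0)\,\Phi(2t)\,\big(\|F\|_{3/2}\|G\|_{3/2}\big)^\delta.
$$

Take roots and sum over $\pi$ with Hölder's inequality. The result follows because $\mathsf p(2t)\le1$. □

The second lemma uses the Prékopa–Leindler inequality in the manner of Bobkov and Ledoux [18]. Its hypothesis is the property of Gaussian smoothing exploited by Eldan and Lee [19].

**Lemma 2.** *Let $F:\mathbb R^n\to(0,1]$ be smooth with $\nabla^2\log F\succeq-I$. For every $\sigma\ge0$,*

$$
\big\|F\cdot\mathbb 1\{\|\nabla\log F\|^2\le\sigma\}\big\|_{3/2}\le e^{\sigma/2}\|F\|_1.
$$

*Proof.* Call the truncated function $\widetilde F$. If $\widetilde F(\mathbf a)>0$, then for every $\mathbf h$,

$$
\log F(\mathbf a+\mathbf h/3)\ge\log F(\mathbf a)-\frac{\sqrt\sigma\|\mathbf h\|}3-\frac{\|\mathbf h\|^2}{18}\ge\log F(\mathbf a)-\frac\sigma2-\frac{\|\mathbf h\|^2}9.
$$

Also, $\phi(\mathbf a+\mathbf h/3)=\phi(\mathbf a)^{2/3}\phi(\mathbf a+\mathbf h)^{1/3}e^{\|\mathbf h\|^2/9}$. For all $\mathbf a,\mathbf a'$, we therefore have

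$$
e^{\sigma/2}(F\phi)\big(\tfrac23\mathbf a+\tfrac13\mathbf a'\big)\ge\big(\widetilde F^{3/2}\phi\big)(\mathbf a)^{2/3}\,\phi(\mathbf a')^{1/3}.
$$

The Prékopa–Leindler inequality transfers this relation to the integrals of the three functions, which is the claim. □

### B. Where the Bits Are Spent

Set $t=2\beta=8\varepsilon$, $\Lambda=m/Q$ and $s=Q\log\Lambda$. For large $\Lambda_0$, we have $s\ge Q$ and $e^s=\Lambda^Q\ge m$.

The quantity $r(\Lambda^{1/r}-1)$ decreases from $\Lambda-1$ to $\log\Lambda$ as $r$ grows. We may thus assume $t^2b\le m^2$, since otherwise (4) holds. After deleting empty rounds, we may also assume $1\le r\le b$. A protocol without communication is covered by $b=1$, for which (4) fails when $\Lambda_0$ is large.

Draw $U_1,U_2$ independently and uniformly. By averaging, fix the protocol's randomness, the samples of $\mathbf v$, and the unselected channels, so that the success probability remains at least $2/3$. Group $k\in\{1,2\}$ now holds a data matrix $Y_k\in\mathbb R^{n\times m}$. Represent it as

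$$
Y_k=(Z_k+\Xi_k)/\sqrt2.
$$

Each $Z_k$ is standard Gaussian, and corresponding rows of $Z_1,Z_2$ have cross-covariance $tU_1U_2^T$. The matrices $\Xi_1,\Xi_2$ are standard Gaussian and independent of each other and of everything else.

Let $\pi_i$ be the transcript of the first $i$ rounds, and let $\mathcal F_i=\sigma(U_1,U_2,Z_1,Z_2,\pi_i)$. Each event $\{\pi_i=\pi\}$ is a rectangle $\{Y_1\in\mathcal A_{1,\pi},\,Y_2\in\mathcal A_{2,\pi}\}$. Discard the null rectangles and define

$$
F_{k,\pi}(Z_k)=\mathbb P(Y_k\in\mathcal A_{k,\pi}\mid Z_k),\qquad W_{k,i}=\nabla\log F_{k,\pi_i}(Z_k).
$$

Differentiating the Gaussian convolution and using the rectangle property gives

$$
W_{k,i}=\mathbb E[\Xi_k\mid\mathcal F_i],\qquad\nabla^2\log F_{k,\pi_i}(Z_k)=\operatorname{Cov}(\Xi_k\mid\mathcal F_i)-I\succeq-I.
$$

In particular, $W_{k,i}$ is a martingale starting at zero. Its conditional increment matrix

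$$
\Gamma_{k,i}=\mathbb E\big[(W_{k,i+1}-W_{k,i})^T(W_{k,i+1}-W_{k,i})\mid\mathcal F_i\big]\in\mathbb R^{m\times m}
$$

is a function of $(\pi_i,Z_k)$ alone, because $\mathcal A_{k,\pi_{i+1}}$ depends only on $\pi_i$ and on group $k$'s next message.

For a standard Gaussian vector $\boldsymbol\xi$ and an event $\mathcal E$, Jensen's inequality for the exponential gives $\|\mathbb E[\boldsymbol\xi\mid\mathcal E]\|^2\le2\log(1/\mathbb P(\mathcal E))$. There are at most $2^b$ transcripts, so for every value of $(Z_1,Z_2)$,

$$
\mathbb E\Big[\sum_{k}\sum_{i<r}\operatorname{tr}\Gamma_{k,i}\,\Big|\,Z_1,Z_2\Big]=\mathbb E\Big[\sum_k\|W_{k,r}\|_F^2\,\Big|\,Z_1,Z_2\Big]\le2b. \tag{9}
$$

The part spent on the hidden subspaces is recorded in the $Q\times Q$ matrices

$$
S_i=t^2\sum_kU_k^TW_{k,i}^TW_{k,i}U_k,\qquad\Sigma_i=sI_Q+S_i.
$$

**Lemma 3.** *Fix $k$. Let $\Omega_0,\dots,\Omega_r$ be positive semidefinite $m\times m$ matrices, where $\Omega_i$ is a function of $(\pi_i,Z_k)$. Suppose that $\operatorname{tr}\Omega_i\le1$ and $\mathbb E[\sum_i\operatorname{tr}\Omega_i\mid Z_1,Z_2]\le1$ everywhere. Then*

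$$
\mathbb E\sum_{i=0}^r\mathbb 1\{\operatorname{tr}S_i\le200m^2\}\,\operatorname{tr}\big(\Sigma_i^{-1}U_k^T\Omega_iU_k\big)\le\frac Cm. \tag{10}
$$

*Proof.* Take $k=1$. Choose measurable spectral decompositions $\Omega_i=\sum_l\omega_{il}\mathbf w_{il}\mathbf w_{il}^T$ with unit vectors $\mathbf w_{il}$. Define a measure $\mu$ on triples $(U_1,\mathbf w,S)$ by

$$
\int g\,d\mu=\mathbb E\sum_{i,l}\omega_{il}\,g(U_1,\mathbf w_{il},S_i),
$$

and write $\Sigma=sI+S$. The total mass of $\mu$ is at most one.

*1) One fixed direction.* Fix a unit vector $\boldsymbol\theta\in\mathbb R^Q$ and numbers $\lambda,\sigma>0$. Put $\mathbf u_k=U_k\boldsymbol\theta$. Condition on $U_1,U_2$ and on both matrices $Z_k(I-\mathbf u_k\mathbf u_k^T)$. The remaining variables $\mathbf a=Z_1\mathbf u_1$ and $\mathbf a'=Z_2\mathbf u_2$ are standard Gaussian with cross-covariance $tI$.

As functions of these variables, the $F_{k,\pi}$ satisfy the hypothesis of Lemma 2. Their logarithmic gradients are $W_{k,i}\mathbf u_k$. For every transcript $\pi$ of $i=0,\dots,r$ rounds, define

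$$
\begin{aligned}
F_\pi(\mathbf a)&=F_{1,\pi}\,\mathbb 1\{t^2\|W_{1,i}\mathbf u_1\|^2\le\sigma\}\sum_l\omega_{il}\,\mathbb 1\{m(\mathbf w_{il}^T\mathbf u_1)^2>\lambda\},\\
G_\pi(\mathbf a')&=F_{2,\pi}\,\mathbb 1\{t^2\|W_{2,i}\mathbf u_2\|^2\le\sigma\}.
\end{aligned}
$$

The assumptions on $\Omega_i$ make Lemma 1 applicable to this family. For each $i$, the products $F_{1,\pi}F_{2,\pi}$ sum to one. Lemma 2 therefore gives $\mathsf N\le(r+1)e^{\sigma/t^2}$. Since $r+1\le2m^2/t^2$, $\delta\le1/2$, and $t^{-2\delta}$ is bounded,

$$
\mathsf N^\delta\le Cm\,e^{30\sigma}\le Ce^{s+30\sigma}.
$$

The quantity $\mathsf p(0)$ refers to the model in which $\mathbf a,\mathbf a'$ are independent. In that model, the cross-covariance of $Z_1,Z_2$ is $tU_1(I-\boldsymbol\theta\boldsymbol\theta^T)U_2^T$. Given the two matrices $U_k(I-\boldsymbol\theta\boldsymbol\theta^T)$, the vector $\mathbf u_1$ is then independent of the data and the transcript. It is uniform on the unit sphere of a space of dimension $m-Q+1\ge m/2$. By the spherical cap bound, the average of $\mathsf p(0)$ over the conditioning is at most $2e^{-\lambda/4}$.

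The average of $\mathsf p(t)$ dominates the left side below. Lemma 1 and Jensen's inequality thus give

$$
\mu\big(m(\mathbf w^TU_1\boldsymbol\theta)^2>\lambda,\ \boldsymbol\theta^TS\boldsymbol\theta\le\sigma\big)\le\big(Ce^{s+30\sigma-\lambda/4}\big)^{1/(2+\delta)}.
$$

Let $A$ be a large absolute constant. For $\lambda=A\sigma$ and $\sigma\ge s$, the right side is at most $e^{-A\sigma/20}$. Apply this with $\sigma=2^ls$ on each set $\{2^{l-1}s\le\boldsymbol\theta^T\Sigma\boldsymbol\theta<2^ls\}$, $l\ge1$. Summing gives

$$
\mu\big(m(\mathbf w^TU_1\boldsymbol\theta)^2>2A\,\boldsymbol\theta^T\Sigma\boldsymbol\theta\big)\le e^{-As/20}. \tag{11}
$$

By homogeneity, (11) holds for every fixed $\boldsymbol\theta\ne0$.

*2) All directions at once.* We use the standard method of Gaussian mixtures. Let $\mathcal B$ be the set on which $\operatorname{tr}S\le200m^2$ and $m\|\Sigma^{-1/2}U_1^T\mathbf w\|^2>4A$. Fix a point of $\mathcal B$, and draw $\boldsymbol\theta=(\Sigma/s)^{-1/2}\mathbf g$ with $\mathbf g\sim\mathcal N(0,I_Q)$.

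The inequality inside (11) holds whenever $\mathbf g$ is within an angle $\pi/4$ of $\Sigma^{-1/2}U_1^T\mathbf w$. This has probability at least $e^{-CQ}$. Since $\Sigma/s\succeq I$, the density of $\boldsymbol\theta$ relative to $\mathcal N(0,I_Q)$ is at most

$$
\det(\Sigma/s)^{1/2}\le\Big(1+\frac{200m^2}{Qs}\Big)^{Q/2}\le(1+200\Lambda^2)^{Q/2}\le e^{Cs}.
$$

At every point of $\mathcal B$, a standard Gaussian $\boldsymbol\theta$ therefore satisfies the inequality inside (11) with probability at least $e^{-Cs}$. This constant $C$ does not depend on $A$. For large $A$, Fubini's theorem gives

$$
\mu(\mathcal B)\le e^{Cs-As/20}\le e^{-s}\le1/m.
$$

Finally, $\|\Sigma^{-1/2}U_1^T\mathbf w\|^2\le1$ everywhere. The left side of (10) is thus at most $(4A+1)/m$. □

### C. Growth of the Potential

Let $d=\lceil Q/2\rceil$. For a positive definite $Q\times Q$ matrix $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_Q$, define

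$$
\psi(\Sigma)=\Big(e_d(\lambda_1,\dots,\lambda_Q)\big/\tbinom Qd\Big)^{1/d},
$$

where $e_d$ is the elementary symmetric polynomial of degree $d$. The Marcus–Lopes inequality [20] states that $\psi$ is concave. Moreover,

$$
\lambda_d/4\le\psi(\Sigma)\le\operatorname{tr}(\Sigma)/Q,\qquad\nabla\psi(\Sigma)\preceq\psi(\Sigma)\,\Sigma^{-1}/d. \tag{12}
$$

These bounds follow, in order, from $\binom Qd\le4^d$, Maclaurin's inequality, and $\lambda_l\,\partial e_d/\partial\lambda_l\le e_d$.

*Proof of Theorem 1.* Define

$$
\bar b=\frac{t^2b}{mQ},\qquad x_i=\frac{t^2}d\sum_k\operatorname{tr}\big(\Sigma_i^{-1}U_k^T\Gamma_{k,i}U_k\big).
$$

The martingale property gives $\mathbb E[\Sigma_{i+1}\mid\mathcal F_i]=\Sigma_i+t^2\sum_kU_k^T\Gamma_{k,i}U_k$. By concavity and (12),

$$
\mathbb E[\psi(\Sigma_{i+1})\mid\mathcal F_i]\le(1+x_i)\,\psi(\Sigma_i).
$$

Hence $\psi(\Sigma_i)/\prod_{l=1}^{i-1}(1+x_l)$, $i\ge1$, is a supermartingale. The matrix $\Gamma_{k,0}$ depends only on $Z_k$, which is independent of $U_k$. Since $\mathbb E[U_kU_k^T]=(Q/m)I$, (9) and (12) give $\mathbb E\psi(\Sigma_1)\le Q(\log\Lambda+2\bar b)$. With probability at least $0.99$, therefore,

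$$
\psi(\Sigma_r)\le100\,Q(\log\Lambda+2\bar b)\prod_{i=1}^{r-1}(1+x_i). \tag{13}
$$

By (9) and the Markov and Doob inequalities, with probability at least $0.98$, all the quantities $\operatorname{tr}\Gamma_{k,i}$ and $\sum_k\|W_{k,i}\|_F^2$ are at most $200b$. On this event, $\operatorname{tr}S_i\le200m^2$ for every $i$.

Let $\Pi$ project onto the column space of the $m$ selected rows of group 1's output, and put $H=U_1^T\Pi U_1$. We apply Lemma 3 in two ways:

- For each $k$, take $\Omega_i=\Gamma_{k,i}\mathbb 1\{\operatorname{tr}\Gamma_{k,i}\le200b\}/(200b)$ for $i<r$, and $\Omega_r=0$.
- For $k=1$, take $\Omega_r=\mathbb E[\Pi\mid\mathcal F_r]/Q$, which depends only on $(\pi_r,Z_1)$, and $\Omega_i=0$ for $i<r$.

By Markov's inequality, with probability at least $0.95$, both (13) and

$$
\sum_{i<r}x_i\le C\bar b,\qquad\operatorname{tr}(\Sigma_r^{-1}H)\le CQ/m \tag{14}
$$

hold. Fix an outcome on which they hold and the protocol succeeds.

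Replacing $U_1$ by $\Pi U_1$ in (3) does not change the value of the output. By Ky Fan's maximum principle, $\varrho(X)-1$ is thus at most $\beta/Q$ times the sum of the singular values of $\Pi U_1$. Success forces this sum to be at least $3Q/4$, so $\operatorname{tr}H\ge9Q/16$ by the Cauchy–Schwarz inequality. Since $0\preceq H\preceq I$,

$$
\operatorname{tr}(\Sigma_r^{-1}H)\ge\frac{\operatorname{tr}H-(d-1)}{\lambda_d(\Sigma_r)}\ge\frac Q{16\,\lambda_d(\Sigma_r)}.
$$

With (12) and (14), this gives $\psi(\Sigma_r)\ge cm$. Substituting in (13),

$$
\Lambda\le C(\log\Lambda+2\bar b)\prod_{i=1}^{r-1}(1+x_i). \tag{15}
$$

By (14), the right side is at most $C(\log\Lambda)e^{C\bar b}$. For large $\Lambda_0$, it follows that $\bar b\ge c\log\Lambda$. The factor before the product in (15) is then at most $C\bar b$. The arithmetic-geometric mean inequality, applied to all $r$ factors, yields $\Lambda\le(1+C\bar b/r)^r$. Thus $\bar b\ge c\,r(\Lambda^{1/r}-1)$, which is (4). □

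## Appendix B: Proof of Theorem 2

Fix a phase, and note that $\rho\in[\kappa^{-2},\kappa^2]$. Let $X_\rho$ contain $Q$ orthonormal leading eigenvectors of $R_\rho$, and let $f(\rho)$ be the sum of their eigenvalues. Let $f_X(\rho)$ be the corresponding sum for $R_\rho$ compressed to the column space of $X$. With $\Pi_X$ the projector onto that space, define

$$
\Psi(X)=\log\det(X_\rho^T\Pi_XX_\rho)\le0.
$$

We use the inequalities of Carbery and Wright [21]. If $x$ is a nonzero polynomial of degree at most two in a log-concave random vector, then for all $\lambda>0$,

$$
\mathbb P\big(|x|\le\lambda\sqrt{\mathbb Ex^2}\big)\le C\sqrt\lambda,\qquad\mathbb Ex^4\le C(\mathbb Ex^2)^2. \tag{16}
$$

Call $X$ *good* if its singular values lie in $[0.8,1.2]$.

**Lemma 4.** *Let $p$ be large and $c_1$ small, depending only on $\kappa$, and let $P\le M$. If $X$ is good and $\Psi(X)>-\infty$, one update $X'=X+\eta_{\mathbf z}\mathbf z\widehat{\mathbf z}^T$ satisfies*

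$$
\mathbb E\Psi(X')-\Psi(X)\ge\eta\big(f(\rho)-f_X(\rho)\big)-C\eta^2MP.
$$

*Proof.* The constants in this proof do not depend on $p$ or $c_1$. After right multiplication by $(X^TX)^{-1/2}$, we may assume $X^TX=I$. The noise in (5) remains centered, log-concave and independent of $\mathbf z$, with covariance at most $I$.

Let $D=X_\rho^TX$, which has full row rank, and let $D^+$ be its pseudoinverse. Define

$$
\begin{gathered}
J=D^+X_\rho^T(I-\Pi_X),\qquad \mathbf z_\perp=(I-\Pi_X)\mathbf z,\qquad\mathbf w=\eta_{\mathbf z}J\mathbf z,\\
\alpha=\eta_{\mathbf z}\widehat{\mathbf z}^TX^T\mathbf z,\qquad x=\alpha+\widehat{\mathbf z}^T\mathbf w,\qquad q=\|\mathbf w\|^2\,\|(I-D^+D)\widehat{\mathbf z}\|^2.
\end{gathered}
$$

Almost surely $1+\alpha\ne0$, and $X'$ has the same column space as

$$
X''=X'\big(I+\eta_{\mathbf z}X^T\mathbf z\widehat{\mathbf z}^T\big)^{-1}=X+\frac{\eta_{\mathbf z}\mathbf z_\perp\widehat{\mathbf z}^T}{1+\alpha}.
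$$

Put $D''=X_\rho^TX''=D\big(I+\mathbf w\widehat{\mathbf z}^T/(1+\alpha)\big)$. Split $\widehat{\mathbf z}$ between the row space and the kernel of $D$. The matrix determinant lemma gives

$$
\frac{\det(D''D''^T)}{\det(DD^T)}=\frac{(1+x)^2+q}{(1+\alpha)^2},\qquad\det(X''^TX'')=1+\frac{\eta_{\mathbf z}^2\|\mathbf z_\perp\|^2\|\widehat{\mathbf z}\|^2}{(1+\alpha)^2}.
$$

Since $X''^TX''\succeq I$, eigenvalue interlacing gives $e^{\Psi(X')}\ge\det(D''D''^T)/\det(X''^TX'')$. Using $\log(1+h)\le h$ and $\alpha^2\le\eta_{\mathbf z}^2\|\Pi_X\mathbf z\|^2\|\widehat{\mathbf z}\|^2$, we obtain

$$
\Psi(X')-\Psi(X)\ge\log\big((1+x)^2+q\big)-2\alpha-\eta_{\mathbf z}^2\|\mathbf z\|^2\|\widehat{\mathbf z}\|^2.
$$

The last product has expectation at most $C\eta^2MP$. Averaging over the coin and the sample, and using that $X_\rho$ spans an invariant subspace of $R_\rho$,

$$
2\mathbb E[x-\alpha]=\eta\operatorname{tr}(JR_\rho X)=\eta\big(f(\rho)-\operatorname{tr}(D^+DX^TR_\rho X)\big)\ge\eta\big(f(\rho)-f_X(\rho)\big).
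$$

The inequality holds because $D^+D$ is a projector of rank $Q$. The same identity and $|\mathbb E\alpha|\le C\eta P$ give $|2\mathbb Ex|\le C\eta P\le1$. It remains to prove

$$
\mathbb E\log\big((1+x)^2+q\big)\ge2\mathbb Ex-C\eta^2P^2. \tag{17}
$$

Set $u=\eta^2Q\|J\|_F^2$. The following estimates hold conditionally on either outcome of the coin. The variable $\widehat{\mathbf z}^T\mathbf w$ has variance at most $Cu/Q$. Its squared mean is at most $Cu$, because $J$ has rank at most $Q$. Therefore

$$
\mathbb Ex^2\le C(\eta^2P^2+u).
$$

The two factors of $q$ are quadratic polynomials in $(\mathbf z,\mathbf e)$, with means at least $cu/Q$ and $pQ/\kappa$. Applying (16) to each gives a constant $C_0$ such that

$$
\mathbb E\log q\ge\log(pu)-C_0,\qquad\mathbb P(q\ge cpu)\ge3/4.
$$

If $pu\ge e^{C_0+1}$, the left side of (17) is at least one, and (17) holds.

Otherwise, $\mathbb Ex^2\le1/16$ for large $p$ and small $c_1$. With $\log_-=\max(0,-\log)$, we have the pointwise bound

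$$
\log\big((1+x)^2+q\big)\ge2x-4x^2+\mathbb 1_{\{|x|\le1/2\}}\log\big(1+\tfrac49q\big)-2\cdot\mathbb 1_{\{|x|>1/2\}}\log_-|1+x|.
$$

By (16), $\log_-|1+x|$ has a bounded second moment and $\mathbb P(|x|>1/2)\le C(\mathbb Ex^2)^2$. By the Cauchy–Schwarz inequality, the last term costs at most $C\mathbb Ex^2$ in expectation.

The event $\{|x|\le1/2,\ q\ge cpu\}$ has probability at least $1/2$. As $pu<e^{C_0+1}$, the term involving $q$ contributes at least $cpu$. The left side of (17) is therefore at least

$$
2\mathbb Ex-C\eta^2P^2+(cp-C)u.
$$

This proves (17) for large $p$. □

*Proof of Theorem 2.* We first show that the iterates stay good. Each block of $M$ updates starts with singular values in $[0.9,1.1]$. While $X$ is good, for fixed unit vectors $\mathbf g,\mathbf h$, the conditional mean of $\exp(|\mathbf g^T\mathbf z|\,|\widehat{\mathbf z}^T\mathbf h|/C)$ is at most $2$.

Apply the exponential Markov inequality and a union bound over $1/4$-nets of the two unit spheres. The probability that $X$ moves by more than $0.1$ in spectral norm during the block is at most

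$$
9^{M+P}\,2^Me^{-c/\eta}\le e^{-M/\varepsilon_j}
$$

for small $c_1$. Phase $j$ has at most $2+\log(M/Q)/\varepsilon_j^2$ blocks. Its probability of leaving the good set is thus at most $C\varepsilon_j$, and these probabilities sum to at most $0.01$ for $M\ge C_\kappa$. We analyze an idealized run that ends Step 2 at the last good iterate when this happens. It coincides with the actual run with probability at least $0.99$.

At initialization, $e^{\Psi(X)}$ is distributed as $\det(B_1^TB_1)/\det(B^TB)$. Here $B$ is an $M\times Q$ standard Gaussian matrix and $B_1$ consists of its first $P$ rows. Bartlett's decomposition and the bounds $\log(l-2)\le\mathbb E\log\chi_l^2\le\log l$ give

$$
\mathbb E\Psi(X)\ge\log Q!-Q\log M\ge-Q\log(eM/Q).
$$

Sum Lemma 4 over $N$ updates, stopping at the first iterate that is not good, and use $\Psi\le0$. Since $\tau$ is uniform and $0\le f-f_X\le CQ$, the output of Step 2 satisfies

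$$
\mathbb E\big[f(\rho)-f_X(\rho)\big]\le\frac{Q\log(eM/Q)}{\eta N}+C\eta MP+CQ\varepsilon_j\le CQ\varepsilon_j. \tag{18}
$$

Let $\rho_X\le\rho^*$ be the best value of $\varrho$ within the column space of $X$. After the normalization in Step 3, $X$ is within $C\varepsilon_j$ of an orthonormal basis of that space. The standard sub-Gaussian covariance estimate [22] shows that both compressed covariance matrices are estimated with expected spectral error $C\varepsilon_j$. Clipping at most doubles this error. Consequently, the new value $\rho_{\rm new}$ and the matrix $G$ satisfy

$$
\mathbb E|\rho_{\rm new}-\rho_X|+\mathbb E\big[\rho_X-\varrho(XG)\big]\le C\varepsilon_j. \tag{19}
$$

Let $X^*$ solve (1), and let $\widetilde X$ be an orthonormal matrix attaining $f_X(\rho)$. Then

$$
\rho_X-\rho\ge\frac{f_X(\rho)}{\operatorname{tr}(\widetilde X^TR_{\mathbf{vv}}\widetilde X)},\qquad f(\rho)\ge(\rho^*-\rho)\operatorname{tr}(X^{*T}R_{\mathbf{vv}}X^*).
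$$

Both traces lie in $[Q/\kappa,\kappa Q]$. It follows that

$$
\rho^*-\rho_X\le(1-\kappa^{-2})(\rho^*-\rho)_++\kappa^2(\rho-\rho^*)_++\frac\kappa Q\big(f(\rho)-f_X(\rho)\big).
$$

Let $\Delta_j$ be the expectation of the left side in phase $j$. By (18), and by (19) for the preceding phase,

$$
\Delta_j\le(1-\kappa^{-2})\Delta_{j-1}+C\varepsilon_j.
$$

Since $\Delta_0\le\kappa^2$, we get $\Delta_j\le C\varepsilon_j$. For small $c_2$, (19) and Markov's inequality show that the final output is within $\varepsilon$ of $\rho^*$ with probability at least $0.9$.

The sample counts of the phases are bounded by a geometric series with sum $\mathcal O(M\log(M/Q)/\varepsilon^2)$. Each sample costs $\mathcal O(Q\log K)$ bits per link. The normalizations cost no more in order, because $P\le M$.

It remains to control all links at once. Given the past, a transmitted integer has second moment at most $CK$. Use a prefix code of length at most $2\log_2(1+|l|)+C$ for the integer $l$. Its length $\mathsf L$ then satisfies $\mathbb E[2^{\mathsf L/2}\mid\text{past samples}]\le C\sqrt K$. By convexity, the same bound holds for the average length of the $P$ integers in one message.

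The exponential Markov inequality over the samples now shows that each link exceeds (6) with probability at most $1/(100K)$, if $C_\kappa$ is large. A union bound over the links leaves a success probability of at least $0.88$. □

## Appendix C: Proof of Proposition 1

Let $\Lambda=m/Q$. It suffices to treat $r\le\log_2\Lambda$, because $r(\Lambda^{1/r}-1)$ has order $\log\Lambda$ for all $r\ge\lfloor\log_2\Lambda\rfloor$. Put $g=\Lambda^{1/r}\ge2$, $P=C_1Q$ and $N=\lceil C_2gm/\beta^2\rceil$, where first the integer $C_1$ and then $C_2$ are chosen large.

The protocol is a noisy power method [12]. Node $k$ starts with a uniform orthonormal compressor $X_k\in\mathbb R^{m\times P}$. In each of the first $r$ rounds, it sends $N$ new dithered samples $\widehat{\mathbf y}_k$ of $X_k^T\mathbf y_k$. Node 2 forms the average

$$
Z=\frac1N\sum\mathbf y_2\widehat{\mathbf y}_1^T=\beta U_2U_1^TX_1+E.
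$$

It replaces $X_2$ by an orthonormal $m\times P$ matrix whose column space contains that of $Z$. Node 1 acts symmetrically.

Let $\sigma_i$ be the smaller of the $Q$-th singular values of $U_1^TX_1$ and $U_2^TX_2$ after round $i$. We use the standard bounds for Gaussian singular values and sub-Gaussian sample covariances [22], with failure probability $2^{-i}/100$ in round $i$. With probability at least $0.95$, we have $\sigma_0^2\ge1/\Lambda$, and in every round $i$,

$$
\|E\|^2\le Cm/N,\qquad\|U_2^TE\|^2\le C(P+i)/N,
$$

together with the corresponding bounds at node 1.

Suppose that $\sigma_{i-1}^2\ge g^{i-1}/\Lambda$. Since $i\le g^i$, a large $C_2$ ensures $\|U_2^TE\|\le\beta\sigma_{i-1}/2$. The new column space then contains the columns of $Z(U_2^TZ)^+=U_2+H$, where $U_2^TH=0$ and

$$
\|H\|^2\le\frac{4\|E\|^2}{\beta^2\sigma_{i-1}^2}\le\frac{\Lambda}{8g^i}.
$$

The same holds at node 1, so $\sigma_i^2\ge(1+\Lambda/(8g^i))^{-1}$. For $i<r$, this is at least $g^i/\Lambda$, which continues the induction. For $i=r$, it gives $\sigma_r^2\ge8/9$.

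The compressed cross-covariance $\beta X_1^TU_1U_2^TX_2$ now has $Q$ singular values of at least $8\beta/9$. The TRO problem on the $2P$ compressed channels therefore has value at least $\rho^*-\varepsilon/2$.

In the last round, the nodes exchange $\mathcal O(P/\varepsilon^2)$ dithered compressed samples and solve the same estimated problem. With probability at least $0.95$, this loses at most another $\varepsilon/2$. The expected cost is

$$
\mathcal O(rPN+P^2/\varepsilon^2)=\mathcal O\big(mQ\,r(g-1)/\varepsilon^2\big)
$$

bits. Aborting at ten times this bound leaves a success probability above $2/3$. □
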